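# Optimal Compression for PCA Subspace Detection of Concentrated Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anomaly detection by principal component analysis (PCA) can be carried out after the data have been compressed from $l$ coordinates to $p$. We ask how much power can be retained when the compression must be fixed without knowledge of the principal subspace. We work in a spiked covariance model with at most $k$ spikes, take anomalies that place energy $\gamma^2$ on some $s$ coordinates, and optimize over all random linear maps and all tests. The principal subspace turns out to mask such anomalies, although they are orthogonal to it. With $c=l/p$, and with $1\ll k\ll p$ and $\sqrt k\ll s\ll c\sqrt k$ by polynomial factors, the minimax power is asymptotically that of a normal shift of size $\gamma^2/(c\sqrt{2k\log(s^2/k)})$. It is attained by a sparse projection whose row densities follow a square-root law. At this energy a Gaussian projection has trivial power. We also determine the smallest detectable energy, up to constants, for all $l,p,s$ and all $k$ below a constant multiple of $p$. Finally, we show that this order is attained when the covariance is unknown, from $p$ compressed training vectors.

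## I. Introduction

A standard way to monitor a large system is to remove the leading principal components from each new observation and raise an alarm when the remainder is large. This subspace method goes back to Jackson and Mudholkar [1] and is widely used for Internet traffic [2].

Ding and Kolaczyk [3] proposed running the method after a Gaussian random projection from $l$ dimensions to $p$, to save computation and protect confidentiality. Their power formula shows that, when the compression ratio $c=l/p$ is large, an anomaly becomes detectable at energy about $c\sqrt{2p}$. They suggested very sparse projections as an alternative and left the design of the projection open.

Two features of their application bear on that question. First, an anomaly in IP-level traffic often involves a small fraction of the addresses. Second, the projection cannot be adapted to the principal subspace, because avoiding PCA on the original data is the reason for projecting. We therefore look for the best projection and test against anomalies concentrated on $s$ coordinates, among projections chosen without knowledge of the covariance.

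Our main finding is that these two features conflict. Examining a few coordinates accurately requires sparse measurements. Removing the principal components from those measurements requires denser ones. We solve the resulting allocation problem exactly. In the formula $c\sqrt{2p}$, the dimension $p$ can be replaced by $k\log(s^2/k)$, where $k$ bounds the number of spikes, and no linear compression does better.

Later work on sketched PCA has studied the preservation of anomaly scores [4] and of principal components [5] under given sketches. Robinson and Latimer [6] optimize a class of tests on uncompressed data. Epperly and Webber [7] optimize the sketch for least squares and low-rank approximation, where rotation-invariant sketches are minimax. Sparse detection is well understood without compression [8] and for random regression designs [9]. Arias-Castro [10] optimizes the measurements when noise is added after measurement, and finds that sparsity then does not help.

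The closest work comes from streaming algorithms. Andoni, Nguyễn, Polyanskiy and Wu [11] prove a lower bound, valid for all linear sketches, for detecting one large coordinate in white noise. Subsampling at many rates is due to Indyk and Woodruff [12], and Lin, Nguyen and Woodruff [13] use it to estimate the norm of the $s$ largest entries of a vector. Our designs combine that idea with the very sparse projections of [14]. Up to logarithms, the terms of our rate that do not involve $k$ are what this literature would lead one to expect. These works have no unknown low-rank background. To our knowledge the masking effect, its exact constant and the optimal allocation are new.

Section II sets up the problem, Section III states the results, and Section IV discusses their limits. All proofs are in the appendix.

## II. Background

Let $X\sim N(\mu,\Sigma)$ in $\mathbb R^l$, where $\Sigma-I$ is positive semidefinite of rank at most $k$. The sizes of the spikes are unrestricted. Let the columns of $V$ be an orthonormal basis for the range of $\Sigma-I$. Then
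$$X=\mu+Vf+Z,$$
with $Z$ standard normal and $f$ an independent centered normal vector. We write $v_i$ for the $i$-th row of $V$ and $\lambda_i=\|v_i\|^2$ for its leverage, so that $\sum_i\lambda_i\le k$.

Let $\|\mu\|_{(s)}$ be the Euclidean norm of the $s$ entries of $\mu$ that are largest in absolute value. We test
$$H_0:\ \mu=0\qquad\text{against}\qquad H_1:\ V^T\mu=0,\quad \|\mu\|_{(s)}\ge\gamma .$$
The anomaly lies in the residual subspace, as in [3], and $s=l$ gives the alternative considered there.

A *design* is a probability law for an $l\times p$ matrix $\Phi$, drawn independently of $X$. It may depend on $l,p,k,s,\gamma$ and the level $\alpha\in(0,1/2)$, but not on $\Sigma$ or $\mu$. We observe $Y=\Phi^TX$ and call the rows of $\Phi^T$ the rows of the design. Until Section III-C, a test may use $Y$, $\Phi$, $\Sigma$ and independent randomness. Its size, averaged over $\Phi$, must be at most $\alpha$ for every $\Sigma$. Define
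$$\mathrm{Power}^*(\gamma)=\sup_{\text{design, test}}\ \inf_{(\Sigma,\mu)\in H_1}\mathbb P(\text{reject}),\qquad \gamma_*=\inf\{\gamma:\mathrm{Power}^*(\gamma)\ge1-\alpha\}.$$

For comparison, the leading term of the power in [3, Thm. 3], for large $c$, is
$$\mathbb P\Big(N(0,1)\ge z_{1-\alpha}-\frac{\gamma^2}{c\sqrt{2p}}\Big).\tag{1}$$

## III. Main Results

We first give the exact minimax power in the range where masking is the dominant obstacle. We then give the order of $\gamma_*$ in general, and finally drop the assumption that the covariance is known.

### A. Exact Minimax Power

**Theorem 1.** *Fix $\varepsilon,t>0$. Let $l\to\infty$ with each of $k$, $p/k$, $s/\sqrt k$ and $c\sqrt k/s$ at least $l^\varepsilon$. If*
$$\gamma^2=t\,c\sqrt{2k\log(s^2/k)},$$
*then*
$$\mathrm{Power}^*(\gamma)\to\mathbb P\big(N(0,1)\ge z_{1-\alpha}-t\big).$$

Thus the best possible power is (1) with $k\log(s^2/k)$ degrees of freedom in place of $p$.

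The constant has an informal explanation. Put $L=\log(s/\sqrt k)$. Say that a row has level $u$ if it has about $ce^{-u}$ nonzero entries, and let $F(u)$ be the fraction of rows with level at most $u$. Coordinates of leverage $e^{-u}$ are best examined by rows of level near $u$, whose share is $F'(u)$. Their principal components are estimated from the denser rows, whose share is $F(u)$.

The information about an anomaly on these coordinates is therefore proportional to $F'(u)F(u)$, which integrates to $1/2$ for every design. Spreading it evenly over the relevant levels $0\le u\le L$ gives
$$F(u)=\sqrt{u/L}.$$
The proof uses this allocation, slightly regularized.

### B. Detectable Energy in General

Define
$$\rho_{\rm mask}=\begin{cases}s\log(1+\sqrt k/s),&s\le\sqrt k,\\ \sqrt{k\log(1+s/\sqrt k)},&s>\sqrt k,\end{cases}$$
$$\rho_{\rm search}=\log p\,\log(2s),\qquad \rho_{\rm sat}=\frac sc\log\Big(1+\frac{c\sqrt p}s\Big),$$
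and
$$\rho=\min\{\sqrt p,\ \rho_{\rm mask}+\rho_{\rm search}+\rho_{\rm sat}\}.$$

**Theorem 2.** *There is a constant $C_0=C_0(\alpha)$ such that, whenever $1\le k\le p/C_0$, $p\le l$ and $1\le s\le l$,*
$$C_0^{-1}c\rho\le\gamma_*^2\le C_0\,c\rho .$$

The search term is the cost of not knowing the locations and magnitudes of the anomalous entries. The saturation term arises because a row cannot contain fewer than one coordinate. The masking term is the cost of not knowing $V$ at the time of compression, since a design that knew $V$ could remove the background first.

**Proposition 1.** *In the setting of Theorem 2, if $\Phi$ has independent standard normal entries, every test with power at least $1-\alpha$ on $H_1$ requires $\gamma^2\ge C_0^{-1}cs\log(1+\sqrt p/s)$. In the setting of Theorem 1, the minimax power of this design tends to $\alpha$.*

So in the range of Theorem 1 the Gaussian projection loses a polynomial factor, whatever test follows it.

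### C. Unknown Covariance

Suppose that we also observe $Y_j=\Phi^TX_j$ for $n$ independent training vectors $X_j\sim N(0,\Sigma)$.

**Theorem 3.** *If $n\ge p$, the upper bound in Theorem 2 is attained by a design and a test that uses only $Y,Y_1,\dots,Y_n$. The test needs neither $\Sigma$ nor the realization of $\Phi$.*

The sample size is the one required in [3, Thm. 4]. As in that paper, the projection need not be disclosed to the analyst.

## IV. Discussion

Under compression, the dimension of the principal subspace limits the detection of anomalies that are orthogonal to it. Theorem 1 gives this limit exactly, and Theorem 2 shows when it is the binding one.

Several questions remain. Theorem 1 assumes a known covariance, and we obtain only the order of $\gamma_*$ when it is estimated. We have not found the sharp constant for $s\le\sqrt k$, nor treated $n\ll p$. Some error terms in the proof of Theorem 1 decay only like powers of $1/\log l$, and we make no claim about its numerical accuracy at moderate sizes.

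## V. Appendix

### A. Preliminaries

The letter $C$ denotes absolute constants, and $a_{-i}$ is the vector $a$ with its $i$-th entry set to zero. We use four standard facts.

* **(T1)** [15], [16] If $\Omega$ is an $n\times r$ standard Gaussian matrix and $H\succeq0$, each of the bounds $s_{\min}(\Omega)\ge\sqrt n-\sqrt r-x$ and $\|H^{1/2}\Omega\|\le\sqrt{\operatorname{tr}H}+\|H\|^{1/2}(\sqrt r+x)$ fails with probability at most $e^{-x^2/2}$.
* **(T2)** [17] If $S$ is a sum of independent positive semidefinite $k\times k$ matrices of norm at most $R$, then $\mathbb E\|S-\mathbb ES\|\le C(\sqrt{R\|\mathbb ES\|\log 2k}+R\log2k)$.
* **(T3)** (Poincaré) If $y$ is Gaussian with covariance at most $I$, then $\operatorname{Var}g(y)\le\mathbb E\|\nabla g(y)\|^2$.
* **(T4)** [18] For bounded $W$ independent of a standard normal $Z$, $\frac d{du}\mathrm{KL}(\sqrt uW+Z\,\|\,Z)=\frac12\mathbb E\|\mathbb E[W\mid\sqrt uW+Z]\|^2$.

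*Gaussian blocks.* Let $G$ be $\bar p\times l$ standard Gaussian with $16k\le\bar p\le l$, and let $V^T\mu=0$. Then $G\mu$ is independent of $GV$. Except with probability $C/\bar p$,
$$\|(GV)^+\|\le\frac2{\sqrt{\bar p}},\qquad\|G\|\le3\sqrt l,\qquad \frac{\bar p}{2l}\|\mu\|^2\le\mu^TG^T(G\Sigma G^T)^{-1}G\mu\le\frac{2\bar p}l\|\mu\|^2.\tag{2}$$
The first two bounds are (T1). The quadratic form equals the maximum of $(e^T\mu)^2/e^T\Sigma e$ over the row space $\mathcal R$ of $G$. It therefore lies between the squared projections of $\mu$ on $\mathcal R\cap V^\perp$ and on $\mathcal R$. These are uniformly random subspaces of $V^\perp$ and $\mathbb R^l$, so Chebyshev's inequality for the beta law applies.

*Setup for lower bounds.* As in [11], we may give the test $AX$, where $A$ has $p$ orthonormal rows whose span contains the rows of the design. Put $P=A^TA$ and $h_i=P_{ii}\le1$. Then $\sum_i h_i=\|P\|_F^2=p$.

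Our priors choose a set $T$ of coordinates, a vector $\xi$ supported on $T$, and a matrix $\Omega$ with at most $k$ columns supported on $T$. They set
$$\Sigma=I+\sigma^2\Omega\Omega^T,\qquad\mu=(I-VV^T)\xi.$$
Since $\mu^T\xi=\|\mu\|^2$,
$$\|\mu\|_{(s)}\ge\|\mu\|^2/\|\xi\|\quad\text{if $\xi$ has at most $s$ nonzero entries.}\tag{3}$$
For $H\succeq0$, define $\mathcal N(H)$ by
$$x^T\mathcal N(H)x=\min_f\,(x-\Omega f)^TH(x-\Omega f).$$
The squared Mahalanobis norm of $A\mu$ is $\min_f\{\|A(\mu-\Omega f)\|^2+\|f\|^2/\sigma^2\}$. We let $\sigma\to\infty$ with $l$ fixed. Given $(A,T,\Omega)$, the problem then becomes that of testing $N(0,I)$ against $N(M^{1/2}\xi,I)$, where $M=\mathcal N(P_{TT})$. The worst-case power is at most the average power under the prior plus the prior probability of falling outside $H_1$.

The first lemma adapts the structural argument of [15].

**Lemma 1.** *If $\Omega$ is standard Gaussian with $r$ columns and $\operatorname{tr}\min(H,\theta)\le\theta r/4$, then $\mathcal N(H)\preceq288\min(H,\theta)$ except with probability $2e^{-r/32}$.*

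*Proof.* Work in an eigenbasis of $H$. Let block 1 hold the eigenvalues above $\theta$, of which there are at most $r/4$, and block 2 the rest. By (T1), $\|\Omega_1^+\|\le4/\sqrt r$ and $\|H_2^{1/2}\Omega_2\|\le3\sqrt{\theta r}$. The choice $f=\Omega_1^+x_1$ gives $x^T\mathcal N(H)x\le2x_2^TH_2x_2+288\theta\|x_1\|^2$. ∎

Part (a) of the next lemma is a sparse Hanson–Wright bound in the spirit of [19].

**Lemma 2.** *Let $\zeta\in\{0,\pm1\}^n$, $n\ge2$, have independent symmetric entries with $\mathbb P(\zeta_i\ne0)=\epsilon_i$. Put $E=\operatorname{diag}(\epsilon_i)$, $W=E^{1/2}ME^{1/2}$ and $d^2=\|W\|_F^2/2$. Consider testing $N(0,I)$ against the mixture $N(M^{1/2}\zeta,I)$.*

*(a) If $\|M\|\le1/2$, the chi-square divergence is at most $e^{8d^2}-1$.*

*(b) If $\|M\|^2\log n\to0$ and $d\le t$ for fixed $t$, a test of size $a$ has power at most $\mathbb P(N(0,1)\ge z_{1-a}-t)+o(1)$, uniformly in $a$.*

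*Proof.* (a) One plus the divergence equals $\mathbb Ee^{\zeta^TM\zeta'}$, where $\zeta'$ is an independent copy. Condition on the two supports and let $M'$ be the corresponding submatrix. Since $\cosh x\le e^{x^2/2}$, replacing the signs by Gaussians bounds the conditional expectation by
$$\det(I-M'M'^T)^{-1/2}\le\exp\sum_{ij}\zeta_i^2\zeta_j'^2M_{ij}^2.$$
The row sums of $(M_{ij}^2)$ are at most $1/4$. Average over each support in turn, using $\mathbb Ee^{x\zeta_i^2}\le e^{2\epsilon_ix}$ for $0\le x\le1$. The result is at most $\exp(4\|W\|_F^2)$.

(b) Let $g,g'$ be independent $N(0,E)$, and let $x$ be either $M\zeta'$ or $Mg'$. Its entries are sub-Gaussian with scale $\|M\|$, so $\|x\|_\infty=o_P(1)$. Also $x^TEx$ has mean $2d^2$ and variance at most $6\|M\|^2d^2$. Hence
$$\mathbb E[e^{\zeta^Tx}\mid x]=\prod_i\big(1+\epsilon_i(\cosh x_i-1)\big)=e^{d^2}+o_P(1).$$
It follows that $\mathbb Ee^{\zeta^TMg'}\ge e^{d^2}-o(1)$. Part (a) for $2M$ gives uniform integrability, so $\mathbb Ee^{\zeta^TM\zeta'}=e^{d^2}+o(1)$. Finally, $\mathbb Ee^{g^TMg'}=\det(I-W^2)^{-1/2}=e^{d^2}+o(1)$.

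These three relations show that the likelihood ratios for the priors $\zeta$ and $g$ differ by $o(1)$ in $L^2$ of the null. The logarithm of the second is $\frac12\sum_j[w_jz_j^2/(1+w_j)-\log(1+w_j)]$, where the $w_j$ are the eigenvalues of $W$ and the $z_j$ are independent standard normals. As $\|W\|\to0$, this is asymptotically $N(-d^2/2,d^2)$. The Neyman–Pearson lemma finishes the proof. ∎

### B. Proof of Theorem 1

Here $L=\log(s/\sqrt k)\asymp\log l$ and $\gamma^2=2tc\sqrt{kL}$. Fix a small $\eta>0$, which is sent to zero at the end. Order symbols may depend on $\eta,\varepsilon,t$. They are uniform over designs in part 1 and over $(\Sigma,\mu)$ in part 2.

#### 1) No design does better

*The prior.* Take $N=\lceil L^2\rceil$ groups and put $r=\lfloor k/N\rfloor$. Draw $u_1,\dots,u_N$ independently and uniformly from $[\eta L,(1-\eta)L]$. Put $n_g=\lceil re^{u_g}\rceil$ and $q_g=r/n_g$.

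Let $T$ be the union of uniformly random disjoint sets $T_g$ of sizes $n_g$. These fit, since $\sum n_g\le2s\sqrt k\le l$. Let $\Omega$ be block diagonal, with an $n_g\times r$ standard Gaussian block on $T_g$. With $\mathcal E=(1+\eta)\gamma^2$ and $i\in T_g$, put
$$D_i=\frac{\mathcal E}{Nn_g},\qquad\beta_i^2=\max\Big(D_i,\frac{2\mathcal E}s\Big),\qquad\xi_i=\beta_i\zeta_i,$$
where $\zeta$ is as in Lemma 2 with $\epsilon_i=D_i/\beta_i^2$.

The expected support size of $\xi$ is at most $s/2$. Moreover $\|\xi\|^2=(1+o_P(1))\mathcal E$ and $\mathbb E[\|V^T\xi\|^2\mid T,\Omega]\le k\max_i D_i=o(\mathcal E)$. By (3), $H_1$ holds with probability tending to one.

We will apply Lemma 2(b) to $BMB$, where $B=\operatorname{diag}(\beta_i)$. For this matrix $d^2=\frac12\|D^{1/2}MD^{1/2}\|_F^2$, where $D=\operatorname{diag}(D_i)$.

*Operator norm.* With probability at least $1-1/N$, we have $\operatorname{tr}P_{T_gT_g}\le N^2n_g/c$ for all $g$. Lemma 1 in each group and the triangle inequality give $x^TMx\le CN^3\sum_g\|x_g\|^2/(cq_g)$. Hence, with probability tending to one,
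$$\|BMB\|=O\big(N^3\sqrt L\max(k^{-1/2},e^{-\eta L})\big),$$
which is polynomially small in $l$.

*The diagonal part.* Write $P_{TT}=\operatorname{diag}(h_i)+O$, and put $H=\operatorname{diag}(ch_i+\eta)_{i\in T}$. Then $M_0=\mathcal N(H)$ is block diagonal, with blocks $M_g$. For $\theta=16/q_g$, the mean and variance of $\operatorname{tr}\min(H_g,\theta)/\theta$ are at most $r/8$. So by Lemma 1, with probability tending to one,
$$\|M_g\|\le C/q_g\quad\text{for all }g.\tag{4}$$
The central claim is that, for every design, with probability tending to one,
$$\frac1N\sum_g\frac{q_g}{n_g}\|M_g\|_F^2\le\frac{1+C\eta}{2L}.\tag{5}$$

We first evaluate a trace by the leave-one-out method [20]; see [21] for related formulas. Fix a group and drop its index. Let $\mathsf h$ be a uniform draw from any list of $l$ numbers with $\mathsf h\ge\eta/2$ and $\mathbb E\mathsf h\le2$. Let $\mathsf h_1,\dots,\mathsf h_n$ be the entries of the list indexed by the group. For $0<q<1$, define $\phi(q)\in(0,2]$ by
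$$\mathbb E\frac{\mathsf h}{\phi(q)+q\mathsf h}=1.$$
With $q=r/n$ and $\delta=r^{-1/4}$, we show that except with probability $O(r^{-1/2})$,
$$\phi((1+\delta)q)-C\delta\le\frac1n\operatorname{tr}\mathcal N(\operatorname{diag}\mathsf h_i)\le\phi((1-\delta)q)+C\delta.\tag{6}$$

Let $\omega_i$ be the rows of the Gaussian block. Put $S=\sum_i\mathsf h_i\omega_i\omega_i^T$, let $S_{-i}$ omit the $i$-th term, and put $\tau_i=\omega_i^TS_{-i}^{-1}\omega_i$. The Sherman–Morrison formula gives
$$\mathcal N_{ii}=\frac{\mathsf h_i}{1+\mathsf h_i\tau_i},\qquad\sum_i\tau_i\mathcal N_{ii}=r.\tag{7}$$
By (T1), $\|S_{-i}^{-1}\|=O(1/n)$ for all $i$. Concentration of Gaussian quadratic forms and eigenvalue interlacing then give
$$|\tau_i-\operatorname{tr}S^{-1}|=O(\sqrt r\log l/n)\le\delta q\quad\text{for all }i.$$

Put $x_\pm=(1\pm\delta)q/\phi((1\pm\delta)q)\ge q/4$. The sum $\sum_i\mathsf h_ix_\pm/(1+\mathsf h_ix_\pm)$ has mean $(1\pm\delta)r$ and variance at most $2r$. Comparison with (7) shows that $\max\tau_i>x_-$ and $\min\tau_i<x_+$. Thus all $\tau_i$ lie in $[(1-8\delta)x_-,(1+8\delta)x_+]$, and (7) yields (6).

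Now put $z=\eta q$. Apply (6) to the list $\mathsf h=ch_i+\eta$ and to the list $\mathsf h/(1+z\mathsf h)$, and call the second function $\tilde\phi$. If the columns of $U$ are an orthonormal basis of the complement of the range of $\Omega$, then $\mathcal N(H)=U(U^TH^{-1}U)^{-1}U^T$. So the second list produces $M_g(I+zM_g)^{-1}$. Subtracting the two traces and using (4),
$$\frac qn\|M_g\|_F^2\le\frac{1+C\eta}\eta\big(\Delta(q)+C\delta\big),\qquad\Delta(q)=\phi((1-\delta)q)-\tilde\phi((1+\delta)q).$$

For $0<y<1+\eta$, let $\bar q(y)$ solve $\mathbb E[\mathsf h/(y+\bar q\mathsf h)]=1$. From the definitions, $\phi(q')>y$ exactly when $q'<\bar q(y)$, and $\tilde\phi(q')>y$ exactly when $q'+zy<\bar q(y)$. Therefore
$$\Delta(q)=\int_0^{1+\eta}\mathbf 1\{(1-\delta)q<\bar q(y)\le(1+\delta+\eta y)q\}\,dy.$$
For fixed $y$, the indicator confines $\log q$ to an interval of length at most $\eta y+3\delta$. Since $-\log q_g=u_g+O(1/r)$,
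$$\mathbb E\Delta(q_g)\le\frac{\eta(1+\eta)^2/2+C\delta}{(1-2\eta)L}.$$
The $\Delta(q_g)$ are independent and lie in $[0,2]$, so their average has variance $O(L^{-3})$. As $\delta L\to0$, this proves (5).

*The off-diagonal part.* Put $K=(\Omega^TH\Omega)^{-1}\Omega^TH$ and $\Pi=I-\Omega K$. Then $M_0=\Pi^TH\Pi$, and
$$0\preceq M\preceq\Pi^TP_{TT}\Pi\preceq M_0/c+\Pi^TO\Pi.$$
Since $H\succeq\eta I$, (4) gives $\|\Pi_g\|^2=O(1/q_g)$. By (T1), $\|K\|=O_P(r^{-1/2})$.

The matrix $\tilde O=D^{1/2}OD^{1/2}$ has zero diagonal, and
$$\mathbb E\|\tilde O\|_F^2\le\frac{\mathcal E^2p}{l(l-1)}=O(kL/p)\to0.$$
Given the groups, $\mathbb E\|\tilde O\Omega\|_F^2=r\|\tilde O\|_F^2$ and $\mathbb E\|\Omega^T\tilde O\Omega\|_F^2\le2r^2\|\tilde O\|_F^2$. Hence $\|\Pi^T\tilde O\Pi\|_F=o_P(1)$. Since $D$ commutes with $\Pi$, (5) gives
$$d^2\le\frac{\mathcal E^2}{2c^2Nr}\cdot\frac{1+C\eta}{2L}+o_P(1)\le(1+C'\eta)t^2+o_P(1).$$

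Lemma 2(b) now bounds the conditional power by a concave function of the conditional size. Jensen's inequality, followed by $\eta\to0$, proves the upper bound on $\mathrm{Power}^*$.

#### 2) A design that attains the bound

In this part, a row of *size* $b$ has independent entries, equal to $\pm1$ with probability $b/(2l)$ each and to zero otherwise. Put $L_1=L+3\log L$, and for $0\le u\le L_1$ let
$$F(u)=\sqrt{\eta^2+(1-\eta^2)u/L_1},\qquad w(u)=F'(u)=\frac{1-\eta^2}{2L_1F(u)}.$$
Set $F=1$ beyond $L_1$. Note that $w=O(1/L)$. Ignoring rounding, the design has three independent blocks:

* a Gaussian block $G$ of $\eta p$ rows;
* $(1-\eta)p$ independent *main* rows, each with a level $u$ drawn from the density $w/(1-\eta)$ and with size $b=c\sqrt L\,e^{-u}$;
* $p/L^2$ *scan* rows of each size $b=1,2,4,\ldots\le cL^3$.

The total is $(1+o(1))p$ rows, which is harmless after rescaling $p$. We reject if any of four tests rejects. The first three have size tending to zero.

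*Large anomalies.* The first test rejects when $(GX)^T(G\Sigma G^T)^{-1}GX>\eta p+\sqrt{pL}$. By (2), its power tends to one if $\|\mu\|^2\ge cL\sqrt p$. Assume from now on that $\|\mu\|^2<cL\sqrt p$.

*Large coordinates.* Let $\hat f_G=(GV)^+GX$. The second test rejects when, for some scan row $a$, $|a^T(X-V\hat f_G)|$ exceeds $L^{2/3}$ times its conditional standard deviation.

Call $i$ loud if $\mu_i^2\ge L^2(1+c\lambda_i)$, and suppose the loud coordinates carry energy at least $cL^6$. Assign to each the largest scan size not exceeding $\mu_i^2/L^2$. There are $O(L)$ sizes, so some set $I$ of loud coordinates has a common assigned size $b$ with $b|I|\asymp cL^3$. The expected number of scan rows of size $b$ that meet $I$ exactly once is then of order $L$, so one exists with probability tending to one.

For the first such row, meeting $I$ at $i$, second moments and (2) give a conditional mean $\pm\mu_i+O_P(\sqrt{b\|\mu\|^2/l})$. The standard deviation is at most $\|a\|+O_P(\sqrt c)\|V^Ta\|=O_P(\sqrt b)$. As $|\mu_i|\ge L\sqrt b$, the test rejects with probability tending to one.

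We may therefore assume that the loud energy is below $cL^6$. Put $\lambda_0=\sqrt k/(sL^2)$. Any $s$ coordinates that are not loud and have $\lambda_i<\lambda_0$ carry energy at most $sL^2+c\sqrt k=o(\gamma^2)$. So the set $S'$ of coordinates that are not loud and have $\lambda_i\ge\lambda_0$ satisfies
$$\|\mu_{S'}\|^2\ge(1-o(1))\gamma^2,\qquad\mu_i^2\le2L^2c\lambda_i\quad(i\in S').\tag{8}$$

*Estimating the principal components.* Normalize the Gaussian rows by $\sqrt l$ and the main rows by $\sqrt b$. We claim that their Gram matrix is $I+o_P(1)$ in operator norm.

All main sizes exceed $l^{\varepsilon/2}$, and their sum is $O_P(l/\sqrt L)$. Chernoff's bound shows that every main row has $(1+o_P(1))b$ nonzero entries and total overlap $o_P(b)$ with the other main rows, uniformly. The Schur test with weights $\sqrt b$ handles the main block. The remaining deviations are $O_P(\sqrt{p/l})$ by (T1). This proves the claim.

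Define
$$F_i=F(\log(1/\lambda_i)),\qquad J=\frac1c\sum_iF_iv_iv_i^T,\qquad\tau_i=v_i^TJ^{-1}v_i.$$
Then $\eta I\preceq cJ\preceq I$ and $c\lambda_i\le\tau_i\le c\lambda_i/\eta$. For every $V$,
$$\sum_iF_i\tau_i=c\operatorname{tr}(J^{-1}J)\le ck.\tag{9}$$

Let $\hat f$ be the least squares estimate of $f$ from the normalized Gaussian rows together with the normalized main rows that satisfy $c\|V^Ta\|^2\le b/L^2$. Let $\hat J$ be the matrix of its normal equations. We show that
$$\hat J\succeq(1-o_P(1))J.\tag{10}$$
The Gaussian rows contribute $(1+o_P(1))\eta I/c$. By (T2), the main rows contribute their mean up to $o_P(1/c)$.

To bound that mean, let $a'$ be the part of a row on the coordinates with $c\lambda_i\le b/L^4$. The remainder is independent of $a'$ and vanishes except with probability $kL^4/p$. For a unit vector $x$,
$$\frac{cL^2}b\,\mathbb E\big[(x^TV^Ta')^2\|V^Ta'\|^2\big]\le\frac bl\Big(\frac1{L^2}+\frac{3kL^2}p\Big)=o(b/l).$$
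So a row of size $b$ contributes, in expectation, at least $l^{-1}\big(\sum_{c\lambda_i\le b/L^4}v_iv_i^T-o(1)I\big)$. The expected number of main rows with $b\ge c\lambda_iL^4$ is $p(F_i-\eta-o(1))$. This proves (10).

Let $e=\mathbb E[\hat f-f\mid\Phi]$. The third test compares the two estimates of $f$, in the manner of Hausman [22]. It rejects when $\|\hat f-\hat f_G\|^2$ exceeds its conditional null mean by $c\sqrt kL^{1/8}$. The difference has dimension at most $k$, covariance of norm $O_P(c)$, and mean $e-(GV)^+G\mu$. Also $\|(GV)^+G\mu\|^2=O_P(k\|\mu\|^2/p)=o_P(c\sqrt k)$. By Chebyshev's inequality we may assume that
$$\|e\|^2\le Cc\sqrt kL^{1/8}=o(\gamma^2).\tag{11}$$

*The main statistic.* A main row $a$ *reads* $i$ if:

* $i$ is the only index in its support with $\tau_i\ge\eta b$;
* $x:=\tau_i/b\le1/\eta$;
* $\|V^Ta_{-i}\|^2\le\lambda_i/L$.

Such a row is not used in $\hat f$. Given $a_i\ne0$ and $x\in[\eta,1/\eta]$, it reads $i$ with probability $1-O(kL/p)$, independently of the sign of $a_i$. For each reading row put
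$$U_a=\frac{V^Ta}{\sqrt b},\qquad R_a=\frac{a^T(X-V\hat f)}{\sqrt b},\qquad\omega_a=\frac c{w(u)}\frac x{(1+x)^2}=O(cL).$$
The statistic is the weighted residual norm $Q=\sum_a\omega_aR_a^2$.

The expected number of main rows with level in $du$ that contain $i$ is $(b/c)w(u)\,du$. Hence, for any nonnegative function $\psi$ of the level,
$$\mathbb E\sum_{a\text{ reads }i}\frac{\omega_a}b\,\psi\le\int_\eta^{1/\eta}\frac{\psi\,dx}{(1+x)^2}.\tag{12}$$
For $i\in S'$ the whole range of $x$ is available, and (12) is an equality up to a factor $1-o(1)$. The upper bound does not use the conditions on $a_{-i}$. So the same calculation, with sign symmetry, gives
$$\mathbb E\sum_a\omega_aU_aU_a^T\preceq\sum_i\Big(v_iv_i^T+\frac{\tau_i}{\eta l}I\Big)\preceq2I.\tag{13}$$

Let $\mathcal C$ be the covariance of $(\sqrt{\omega_a}R_a)$ given $\Phi$. By the Gram bound and (10), $\mathcal C\preceq(1+o_P(1))\mathcal C'$, where
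$$\mathcal C'_{aa'}=\sqrt{\omega_a\omega_{a'}}\,\big(\mathbf 1\{a=a'\}+U_a^TJ^{-1}U_{a'}\big).$$
By (13) and independence of the rows, the squared off-diagonal entries have expected sum at most $4\operatorname{tr}J^{-2}=O(c^2k)$.

The diagonal entries are $(1+o(1))\omega_a(1+x)$. In (12) take
$$\psi=\omega_ab(1+x)^2=\frac{c\tau_i}{w(u)}=(1+o(1))\frac{2cLF_i\tau_i}{1-\eta^2}.$$
The measure in (12) has mass $(1-\eta)/(1+\eta)$. By (9), the squared diagonal entries therefore have expected sum at most $(2+o(1))c^2kL$. Each is $O(c^2L^2)$, so their sum concentrates. With $v^2=4(1+\eta)c^2kL$, we conclude that $2\|\mathcal C\|_F^2\le v^2$ with probability tending to one, and that $\|\mathcal C\|=o_P(v)$.

Let $m$ be the conditional mean vector, $m_a=\sqrt{\omega_a}\,(a^T\mu/\sqrt b-U_a^Te)$. For a row reading $i\in S'$, use
$$(a^T\mu)^2\ge\mu_i^2+2a_i\mu_i\,a_{-i}^T\mu.$$
Sum the right side with weights $\omega_a/b$. By (8) and (12), the sum has mean at least $(1-2\eta-o(1))\|\mu_{S'}\|^2$ and variance $O(cL^3)\|\mu_{S'}\|^2$.

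When a row is a reading row, $e$ is a function of the other rows. So (13) gives $\sum_a\omega_a(U_a^Te)^2=O_P(\|e\|^2)$. With (11), this yields $\|m\|^2\ge(1-2\eta-o_P(1))\gamma^2$.

Add to $Q-\operatorname{tr}\mathcal C$ an independent centered normal variable of variance $(v^2-2\|\mathcal C\|_F^2)_+$, and divide by $v$. The part not involving $m$ is asymptotically standard normal, by Lyapunov's theorem. The rest is $(\|m\|^2+o_P(\|m\|\sqrt v))/v$, which is at least $(1-C\eta)t-o_P(1)$ under the alternative.

The fourth test rejects when this quantity exceeds $z_{1-\alpha+\eta}$. The combined test has size at most $\alpha$ for large $l$, and letting $\eta\to0$ completes the proof. ∎

### C. Proof of Theorem 2 and Proposition 1

The upper bound in Theorem 2 follows from Theorem 3, since a test that knows $\Sigma$ and $\Phi$ can simulate training data. For the lower bound it suffices to treat each of the three terms, truncated at $\sqrt p$.

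Implicit constants now depend on $\alpha$, and $\eta$ is a sufficiently small constant. We may assume that $s$ exceeds a large constant $s_0$, because $\|x\|_{(s)}^2\ge\|x\|_{(s_0)}^2/s_0$.

**Lemma 3.** *If $\xi$ has independent, bounded, symmetric entries and $\xi'$ is an independent copy, then*
$$\mathrm{KL}(A\xi+Z\,\|\,Z)\le\sum_{i:h_i>0}h_i^{-1}\big(\mathbb E\cosh(h_i\xi_i\xi_i')-1\big).$$

*Proof.* Let $Y_u=\sqrt uA\xi+Z$. By $\|A\|\le1$ and Jensen's inequality,
$$\mathbb E\|\mathbb E[A\xi\mid Y_u]\|^2\le\sum_i\mathbb E\big(\mathbb E[\xi_i\mid Y_u,\xi_{-i}]\big)^2.$$
Given $\xi_{-i}$, a sufficient statistic for $\xi_i$ is $\sqrt{uh_i}\,\xi_i+N(0,1)$. Integrate over $u\in[0,1]$ and apply (T4) on both sides. The $i$-th term becomes $h_i^{-1}$ times the divergence of $\sqrt{h_i}\,\xi_i+N(0,1)$ from $N(0,1)$. Bound this by the chi-square divergence. ∎

#### 1) Saturation and Gaussian designs

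Take $\Sigma=I$ and suppose all $h_i\le\bar h$. Let $\xi=\beta\zeta$ with $\epsilon_i=s/(2l)$, where
$$\bar h\beta^2=\eta\log(1+x),\qquad x=\bar hc\sqrt p/s.$$
The function $(\cosh y-1)/y^2$ increases for $y>0$, and $\cosh\log(1+x)-1\le x^2/2$. So Lemma 3 bounds the divergence by $\eta^2/8$. The support size is in $[s/4,s]$ except with probability $C/s$. By Pinsker's inequality, energy of order
$$\eta\,(s/\bar h)\log(1+\bar hc\sqrt p/s)\tag{14}$$
is undetectable. Taking $\bar h=1$ gives the saturation term.

For Proposition 1 we may assume $s\le\sqrt p$, since $H_1$ grows with $s$. For a Gaussian design, $\mathbb P(h_i>2/c)\le2/p$. Except with probability $s/p$, the vector $\xi$ avoids all such coordinates, so (14) applies with $\bar h=2/c$. Letting $\eta\to0$ slowly gives the second assertion.

#### 2) Search

Take $\Sigma=I$, $R=\min(\log p,\sqrt p/\log s)$ and $B=\eta cR$. Let the $\xi_i$ be independent and symmetric. Let $\xi_i^2$ have density $B/(l\tau^2)$ on $2B/s\le\tau\le B$, with the remaining mass at zero. The expected support size is below $s/2$, while $\|\xi\|^2$ has mean $B\log(s/2)$ and variance at most $B^2$.

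Since $\mathbb P(h_i\xi_i^2>R)\le\eta h_i/p$, conditioning on $h_i\xi_i^2\le R$ for all $i$ costs at most $\eta$ in total variation. After conditioning,
$$h_i\mathbb E\xi_i^2\le2\eta h_i/\sqrt p,\qquad h_i^j\,\mathbb E\xi_i^{2j}\le2\eta h_iR^j/p\quad(j\ge2).$$
Expanding the hyperbolic cosine in Lemma 3 bounds the divergence by $2\eta^2+4\eta^2\cosh(R)/p\le6\eta^2$. Hence $\gamma_*^2\gtrsim c\min(\rho_{\rm search},\sqrt p)$.

#### 3) Masking

If $k$ is bounded or $k\le\log(2s)$, then $\rho_{\rm mask}\lesssim\rho_{\rm search}$. Assume otherwise, and put $y=s/\sqrt k$.

Let $T$ be a uniformly random set of size $n\ge2k$, and let $\Omega$ be $n\times k$ standard Gaussian. Then $\|\mu\|^2/\|\xi\|^2$ is a beta variable with mean at least $1/2$ and variance $O(1/n)$. So (3) loses only a constant factor. For a large constant $K$, put $\theta_n=4Kn/(ck)$. By Markov's inequality and Lemma 1, except with probability $1/K+2e^{-k/32}$,
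$$M\preceq288\min(P_{TT},\theta_n).\tag{15}$$

If $y\le4$, take $n=2k$. Then $\|M\|\lesssim1/c$, so the experiment is no more informative than observing $\xi\in\mathbb R^n$ in white noise of variance of order $c$. Applying (14) in dimension $n$, without compression, gives $\gamma_*^2\gtrsim cs\log(1+\sqrt k/s)\asymp c\rho_{\rm mask}$.

Let $y>4$. If $c<\sqrt y$, then $s/c\ge\rho_{\rm mask}$ and the saturation bound suffices. Otherwise put $N=\lfloor\min(\log_4y,p/k)\rfloor\le k$. Draw $n$ uniformly from $\{2k,4k,\dots,2^Nk\}$, so that $n\le\sqrt y\,k\le l$. Take $\xi=\beta\zeta$ on $T$, with
$$\mathcal E=\eta c\sqrt{kN},\qquad\beta^2=\frac{\mathcal E}{\min(s,n)},\qquad\epsilon_i=\frac{\min(s,n)}{2n}.$$
With high probability $\xi$ has at most $s$ nonzero entries and $\|\xi\|^2\ge\mathcal E/4$. On (15),
$$\beta^2\|M\|\le CK\eta\sqrt{N/k}\max(1,n/s)\le CK\eta\le1/2.$$

Compare $P_{TT}$ with its diagonal by the Hoffman–Wielandt inequality. For fixed $n$ this gives
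$$\frac{\mathbb E\|\min(P_{TT},\theta_n)\|_F^2}{n^2}\le\frac{8K}{ckl}\sum_i\frac{\min(h_i,\theta_n)^2}{\theta_n}+\frac{2p}{l^2}.$$
For each $i$, the summands add up over dyadic $\theta_n$ to at most $4h_i$. So the average over $n$ is at most $CK/(c^2kN)$.

In Lemma 2(a) we have $d^2=\mathcal E^2\|M\|_F^2/(8n^2)$, whose expectation on (15) is therefore at most $CK\eta^2$. This proves
$$\gamma_*^2\gtrsim c\sqrt{kN}\asymp c\min(\rho_{\rm mask},\sqrt p).\qquad∎$$

### D. Proof of Theorem 3

We use $n=p$ training vectors. Large constants $K_0,\kappa,K_1,K,C_0$ are chosen in this order, depending on $\alpha$, and $\gamma^2=Kc\rho$. "With high probability" means except with probability $\alpha/100$. The design consists of a Gaussian block $G$ with $\bar p=\lfloor p/100\rfloor$ rows and at most $\bar p$ sparse rows.

#### 1) Regression on the Gaussian block

Let $\Gamma=\Sigma-\Sigma G^T(G\Sigma G^T)^{-1}G\Sigma$ be the covariance of $X$ given $GX$. It is at most $\Sigma$, and at most the covariance of $X-V(GV)^+GX$. So by (2) there is an absolute $C_1$ such that, with high probability,
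$$\|\Gamma\|\le C_1c,\qquad\sqrt{a^T\Gamma a}\le\|a\|+\sqrt{C_1c}\,\|V^Ta\|\ \text{ for all }a,\qquad\operatorname{tr}\Gamma\le2l.\tag{16}$$

Let $\mathbf X$ be the training matrix and put $o=(G\mathbf X)^+GX$. Let $o_1,o_2,\dots$ be an orthonormal basis of the kernel of $G\mathbf X$. Define
$$\tilde X=\frac{X-\mathbf Xo}{\sqrt{1+\|o\|^2}},\qquad\tilde X_j=\mathbf Xo_j.$$
Condition on $(G,GX,G\mathbf X)$. These vectors are orthonormal combinations of the population regression residuals, so they are independent Gaussians with covariance $\Gamma$. The $\tilde X_j$ have mean zero. Since $\Sigma\mu=\mu$, the mean of $\tilde X$ is $\nu=\Gamma\mu/\sqrt{1+\|o\|^2}$. Their inner products with the sparse rows can be computed from the compressed data.

The variable $\|o\|^2$ is Hotelling's statistic. It is a ratio of independent $\chi^2_{\bar p}$ and $\chi^2_{n-\bar p+1}$ variables, the first with the noncentrality in (2). We reject when it exceeds its upper $\alpha/100$ null quantile, which is below one. This detects $\|\mu\|^2\ge K_0c\sqrt p$. So assume that $\rho<\sqrt p$, $\|\mu\|^2<K_0c\sqrt p$ and $\|o\|\le1$.

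Let $S$ index the $s$ largest entries of $\mu$, and let $x$ be the component of $\mu_S/\|\mu_S\|$ orthogonal to $\mu$. By (2), $\mu^T\Gamma\mu\ge0.9\|\mu\|^2$. Hence
$$\|(\Gamma\mu)_S\|\ge0.9\|\mu_S\|-|x^T\Gamma\mu|.$$
The projection of $\Gamma x$ on $V^\perp\cap x^\perp$ has a rotation-invariant law. On the invariant event $\|\Gamma\|\le C_1c$, its squared norm is at most $x^T\Gamma x\le C_1c$. So $(x^T\Gamma\mu)^2$ has expectation at most $C\|\mu\|^2/p$ on that event. Therefore $\|\nu_S\|\ge\gamma/2$ with high probability.

#### 2) The sparse rows and the test

Put $b_j=2^j\lceil c/s\rceil$ for $0\le j\le j^*$, where $j^*$ is the first index with $b_j\ge K_1c$. Define
$$\vartheta_j^2=\frac{\gamma^2}{128\kappa sb_j},\qquad\pi_j=e^{-\vartheta_j^2/4},\qquad\Lambda=\sum_j\pi_j,$$
$$p_j=\Big\lfloor\frac{\bar p}4\Big(\frac1{j^*+1}+\mathbf 1\{j=0\}+\mathbf 1\{j=j^*\}+\frac{\pi_j}\Lambda\Big)\Big\rfloor.$$
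Level $j$ has $p_j$ independent rows, each with random signs on a uniformly random set of $b_j$ coordinates. All $p_j$ are large, because $j^*+1\le C\log(2K_1s)$ and $\rho<\sqrt p$. Put $\omega_j=l/p_j$ and $\bar\omega=\max_j\omega_j$. Then
$$\gamma^2/(\bar\omega\log p)\ge K/(C\log K_1).\tag{17}$$

We discard a few rows to control correlations. The rule is a variant of the barrier method [23], with an expectation argument as in [24].

**Lemma 4.** *Let $u_1,\dots,u_N$ be independent with $\mathbb Eu_ju_j^T\preceq\sigma I$, and let $\kappa\ge4N\sigma$. There is a rule, using only their inner products, that keeps a subset with $\sum u_ju_j^T\preceq\kappa I$. Given $u_j$, it drops $u_j$ with probability at most $4\|u_j\|^2/\kappa$.*

*Proof.* Let $S_j$ be the sum of $uu^T$ over the vectors kept up to step $j$. Put $\kappa_j=\kappa/2+2j\sigma$, $R_j=(\kappa_jI-S_j)^{-1}$ and $\tilde R_j=(\kappa_jI-S_{j-1})^{-1}$. Keep $u_j$ if $u_j^T\tilde R_ju_j\le1/2$. Then $S_j\prec\kappa_jI$. By Sherman–Morrison, the expectation of $R_j$ given the past is at most $\tilde R_j+2\sigma\tilde R_j^2\preceq R_{j-1}$. So $\mathbb E\tilde R_j\preceq2I/\kappa$, and Markov's inequality applies. ∎

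Let $\hat\Gamma$ be the average of $\tilde X_j\tilde X_j^T$ over $j\ge2$. By (T1), with high probability $\|\hat\Gamma\|\le Cc$, and $\Gamma/2\preceq\hat\Gamma\preceq2\Gamma$ on the span of the sparse rows. Given $\hat\Gamma$, apply Lemma 4 to the vectors $\hat\Gamma^{1/2}a/\sqrt{b_j}$, with $\sigma=C/p$. For the kept rows, the variables
$$y_a=a^T\tilde X/\sqrt{2\kappa b_j}$$
then have covariance at most $I$.

Flag a kept row if it has level zero or if $a^T\hat\Gamma a\ge8b_j$. Let
$$Q=\sum_{\text{flagged}}\omega_j\,(|y_a|-\vartheta_j)_+^2,$$
and let $Q_0$ be the same statistic computed from $\tilde X_1$. We reject if
$$\max_{\text{kept}}|y_a|>2\sqrt{\log p}\qquad\text{or}\qquad Q-Q_0>\gamma^2/(2C_2\kappa),$$
where $C_2$ is the absolute constant in (20) below. Under $H_0$ the first event has conditional probability at most $1/p$.

#### 3) Variance

Let $g(y)=(|y|-\vartheta)_+^2$ and let $z$ be centered normal with variance at most one. Then $\mathbb Eg(z)\le e^{-\vartheta^2/2}$. Taylor's formula gives
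$$\mathbb Eg(z+m)-\mathbb Eg(z)=2\int_0^{|m|}(|m|-x)\,\mathbb P(|z+x|>\vartheta)\,dx\ge g(m)/2.\tag{18}$$
Let $\mathcal M\ge0$ be the conditional mean of $Q-Q_0$, and put $\mathcal V=\sum_{\text{flagged}}\omega_j^2\pi_j^2$. Since $g'^2=4g$, (T3) gives
$$\operatorname{Var}(Q-Q_0)\le8\mathcal V+4\bar\omega\mathcal M.\tag{19}$$

By (16), a flagged row of level $j\ge1$ has $C_1c\|V^Ta\|^2\ge b_j$. Use a union bound for the coordinates with $c\lambda_i>b_j$ and a fourth moment for the others. The probability of this event is at most
$$\frac Cl\sum_i\min\Big(b_j,\frac{c^2\lambda_i^2}{b_j}\Big)+C\frac{k^2}{p^2}.$$
The first term sums over $j$ to at most $Ck/p$. So, on the good events above,
$$\mathbb E\mathcal V\le Cc^2\big(p\pi_0^2+k\Lambda+(k\Lambda)^2/p\big).$$

Each term in parentheses is at most $C\rho^2$ once $K$ is large:

* If $s\le c$, then $\vartheta_0^2\ge2\log p$, so $p\pi_0^2\le1$.
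* If $s>c$, then $\sqrt p\,\pi_0\le\sqrt p/(1+c\sqrt p/s)\le\rho_{\rm sat}$.
* We have $\Lambda\le\sum_{j\ge0}\exp(-2^{j+2}\rho/s)$. This is at most $Cs^2/k$ if $s\le\sqrt k$, and at most $C\log(1+s/\sqrt k)$ otherwise. So $k\Lambda\le C\rho^2\le Cp$.

Thus $\mathbb E\mathcal V\le C\gamma^4/K^2$. By (19) and Chebyshev's inequality, the combined test has size at most $\alpha$.

#### 4) Power

Let $j(i)$ be the first level with $\Gamma_{ii}\le72b_j$. If $j=j(i)\ge1$, then $\Gamma_{ii}>36b_j$, and (16) gives $C_1c\lambda_i\ge b_j$. So at most $C_1ck/b_j$ coordinates have this value of $j(i)$.

Consider a set of coordinates with assigned levels $j_i\ge j(i)$ and weights $x_i\in[0,1]$. Suppose the number $N_j$ assigned to level $j$ satisfies $(b_j-1)N_j\le l/4$. A row $a$ of level $j_i$ *captures* $i$ if:

* its support contains $i$ and no other coordinate assigned to that level;
* $|a^T\nu|\ge|\nu_i|$;
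* $C_1c\|V^Ta_{-i}\|^2\le b_{j_i}$;
* it is kept.

Given $a_i\ne0$, the first three conditions hold with probability at least $1/8$, by a union bound, sign symmetry and Markov's inequality. The fourth fails with probability at most $C/\kappa$ by Lemma 4, since $\mathbb E[a^T\Gamma a\mid a_i\ne0]\le74b_{j_i}$.

Put $\Xi=\sum_ix_ib_{j_i}/\omega_{j_i}$. Apply Chebyshev's inequality to the independent rows before any are dropped, and Markov's inequality to the weight that is dropped. The total captured weight, summed over rows, is at least $\Xi/32$ except with probability $C/\Xi+C/\kappa$.

Call $i$ loud if $\nu_i^2\ge18\kappa b_{j(i)}\log p$, and quiet otherwise. Among the coordinates of $S$ with $\nu_i^2\ge\gamma^2/(16s)$, either the loud ones or the quiet ones carry energy at least $\gamma^2/16$.

*The loud case.* Take $x_i=1$, and let $j_i$ be the largest level with $\nu_i^2\ge18\kappa b_j\log p$. If some $j_i=j^*$, then $\Xi\ge K_1/C$. Otherwise $\Xi\ge\gamma^2/(C\kappa\bar\omega\log p)$, which is large by (17). If some $N_j$ is too large, discard coordinates until its condition just holds; then $\Xi\ge p_j/8$ is still large. With high probability some row captures a loud coordinate. Its $y_a$ has mean at least $3\sqrt{\log p}$ in absolute value, and the test rejects with high probability.

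*The quiet case.* Take $j_i=j(i)$. The condition on $N_j$ holds for $j\ge1$ by the count above, and for $j=0$ because $(b_0-1)s\le c$. Put
$$x_i=\frac{\omega_{j_i}\nu_i^2}{18\kappa b_{j_i}\bar\omega\log p}\le1.$$
Again $\Xi\ge\gamma^2/(C\kappa\bar\omega\log p)$ is large.

A capturing row of level $j\ge1$ has $\sqrt{a^T\Gamma a}\ge6\sqrt{b_j}-2\sqrt{b_j}$, so every capturing row is flagged. Its mean has absolute value at least $|\nu_i|/\sqrt{2\kappa b_j}\ge2\vartheta_j$. By (18) it adds at least $x_i\bar\omega\log p$ to $\mathcal M$, and every other row adds a nonnegative amount. So with high probability
$$\mathcal M\ge\gamma^2/(C_2\kappa).\tag{20}$$
By (17), (19) and the bound on $\mathbb E\mathcal V$, we have $Q-Q_0>\mathcal M/2$ with high probability, and the test rejects. ∎

## References

[1] J. E. Jackson and G. S. Mudholkar, "Control procedures for residuals associated with principal component analysis," *Technometrics*, vol. 21, 1979.

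[2] A. Lakhina, M. Crovella and C. Diot, "Diagnosing network-wide traffic anomalies," *Proc. ACM SIGCOMM*, 2004.

[3] Q. Ding and E. D. Kolaczyk, "A compressed PCA subspace method for anomaly detection in high-dimensional data," arXiv:1109.4408.

[4] V. Sharan, P. Gopalan and U. Wieder, "Efficient anomaly detection via matrix sketching," arXiv:1804.03065.

[5] F. Yang, S. Liu, E. Dobriban and D. P. Woodruff, "How to reduce dimension with PCA and random projections?" arXiv:2005.00511.

[6] B. D. Robinson and V. Latimer, "Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions," arXiv:2502.02006.

[7] E. N. Epperly and R. J. Webber, "Sharp analysis of sketched least squares and randomized low-rank approximation," arXiv:2605.19096.

[8] O. Collier, L. Comminges and A. B. Tsybakov, "Minimax estimation of linear and quadratic functionals on sparsity classes," *Ann. Statist.*, vol. 45, 2017.

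[9] Y. I. Ingster, A. B. Tsybakov and N. Verzelen, "Detection boundary in sparse regression," *Electron. J. Statist.*, vol. 4, 2010.

[10] E. Arias-Castro, "Detecting a vector based on linear measurements," arXiv:1112.6235.

[11] A. Andoni, H. L. Nguyễn, Y. Polyanskiy and Y. Wu, "Tight lower bound for linear sketches of moments," arXiv:1306.6295.

[12] P. Indyk and D. P. Woodruff, "Optimal approximations of the frequency moments of data streams," *Proc. STOC*, 2005.

[13] H. Lin, H.-A. Nguyen and D. P. Woodruff, "On sketching trimmed statistics," *Proc. ACM Manag. Data*, vol. 4, 2026.

[14] P. Li, T. Hastie and K. Church, "Very sparse random projections," *Proc. KDD*, 2006.

[15] N. Halko, P.-G. Martinsson and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, vol. 53, 2011.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

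[17] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

[18] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[19] S. Zhou, "Sparse Hanson–Wright inequalities for subgaussian quadratic forms," *Bernoulli*, vol. 25, 2019.

[20] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

[21] M. Dereziński, F. Liang, Z. Liao and M. W. Mahoney, "Precise expressions for random projections: Low-rank approximation and randomized Newton," *Proc. NeurIPS*, 2020.

[22] J. A. Hausman, "Specification tests in econometrics," *Econometrica*, vol. 46, 1978.

[23] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

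[24] M. B. Cohen, C. Musco and J. Pachocki, "Online row sampling," *Proc. APPROX/RANDOM*, 2016.
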